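# Matroids, Lotteries, and Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract**

When many solutions meet a fairness requirement, an impartial way to choose among them is a uniform lottery. We show how to run this lottery for the intersection of two arbitrary matroids. For any fixed system of proportional constraints on a fixed number of colors, the fair common independent sets can be approximately counted and almost uniformly sampled in polynomial time. This remains true if the sets must be within a factor $1-\varepsilon$ of optimal, while for $\varepsilon=0$ exponentially many oracle queries are needed. The algorithm rests on a structural theorem: the number of common independent sets with given color counts is log-concave in those counts, up to a polynomial factor and a constant shift. We prove this by combining a filling inequality, valid in every dimension, with a topological degree argument.

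## 1 Introduction

Many allocation problems ask for a set that is independent in two matroids. Examples include matching students to schools, assigning reviewers to papers, and choosing a branching in a network. Chierichetti et al. [2019] added fairness to this setting by coloring the elements and bounding the share of each color in the solution. For two colors they gave a $2/3$-approximation to the largest balanced solution, up to an additive constant.

Balance protects groups, but it leaves open which individuals are served. There may be exponentially many balanced solutions of nearly optimal size, and an optimization algorithm chooses among them according to its own internal rules. A uniform lottery removes this discretion, since its outcome distribution depends only on the stated constraints. Counting the solutions also lets us estimate each individual's chance of selection.

Without colors, sampling from the intersection of two matroids was solved only recently [OpenAI, 2026, Chen and Liu, 2026]. Color quotas amount to a third matroid, so they are not covered by these results. One might give each color a weight, sample from the weighted distribution, and reject the unfair outcomes. However, weights control only the expected color counts. An even cycle with alternating red and blue edges has one red and one blue perfect matching, so a random perfect matching is balanced in expectation and never balanced in fact. We need to bound how far this phenomenon can go.

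**Our contributions.** We show that its cost is at most a constant number of elements and a polynomial factor in the number of solutions. Suppose there are $n$ elements and $c$ colors, and let $N(k)$ count the common independent sets with $k_i$ elements of color $i$. For every convex combination $x=\sum_t p_tk^{(t)}$ of such vectors we prove
$$N\big((\lfloor x\rfloor-98c)^+\big)\ \ge\ n^{-O(c^2)}\prod_t N\big(k^{(t)}\big)^{p_t}, \tag{1}$$
where the operations on the left are coordinatewise (Theorem 9).

We use this to count and sample, in polynomial time, the fair common independent sets of size at least $m$, for any $m\le(1-\varepsilon)\mathrm{OPT}$ (Theorem 12). Taking $m=0$ gives all fair sets, with no assumption on the instance. The theorem covers $(\alpha,\beta)$-balance as well as simultaneous balance in several overlapping attributes. We also handle exact quotas that are feasible with some slack (Theorem 13). To our knowledge, these results are new even for bipartite matchings with two colors. The dependence on $1/\varepsilon$ must be exponential (Proposition 14).

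The main tool is a weighting of the faces of the cube $[0,1]^E$, in which the first matroid evaluates the top vertex of a face and the second evaluates its bottom vertex. Under this weighting, every cycle of every dimension has a filling of small energy (Lemma 4). In dimension one this says that a Markov chain mixes rapidly. The higher dimensions let us meet $c$ quotas at once.

**Related work.** Earlier work on fair matroid intersection concerns finding a good solution. The dependent rounding of Chekuri et al. [2011] gives approximation schemes under a fixed number of linear constraints. Balasubramanian et al. [2026] round a fractional solution with a loss of $O(\log n)$ elements per color, which approaches a conjecture of Aharoni et al. [2017]. Duppala et al. [2025] apply randomized rounding to proportionally fair matchings. None of these methods guarantees a nearly uniform output or estimates the number of fair solutions. With an unbounded number of colors, even finding a nonempty balanced matching is NP-hard [Bandyapadhyay et al., 2023].

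For counting without colors, approximation schemes are known for matchings [Jerrum and Sinclair, 1989], bipartite perfect matchings [Jerrum et al., 2004], bases of one matroid [Anari et al., 2019], and common bases of two matroids [OpenAI, 2026, Chen and Liu, 2026]. The last result covers color quotas on a *single* matroid, where exact log-concavity inequalities are also available [Brändén and Huh, 2020]. Jain et al. [2022] combine weighting and rejection with local limit theorems to count matchings and independent sets of a given size in bounded-degree graphs. Some such structural theorem is needed: for the ferromagnetic Ising model, fixing one count turns a tractable problem into a hard one [Carlson et al., 2022].

Our proofs borrow several ideas. The local-to-global computation in Lemma 4 follows Garland [1973] and the discrete Bochner method of Boudou et al. [2006]. Its local step is the rank-two calculation behind the log-concavity of random-cluster weights [Anari et al., 2019, Brändén and Huh, 2020]. Deducing a heavy fiber from filling inequalities goes back to Gromov [2010], and comparing coefficients with capacity to Gurvits [2008]. The new ingredients are the filling inequality for two matroids in all dimensions, and its use over a family of weights to make a *prescribed* fiber heavy.

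## 2 Preliminaries

Let $M_1,M_2$ be matroids on a set $E$ of $n\ge2$ elements, given by independence oracles, and let $\mathcal I$ be the family of their common independent sets. The *nullity* of $S$ in $M_t$ is $\nu_t(S)=|S|-\operatorname{rank}_t(S)$. Adding an element raises it by zero or one.

The ground set is partitioned into color classes $E_1,\dots,E_c$. The *profile* of $S\subseteq E$ is $\chi(S)=(|S\cap E_i|)_{i\le c}$. There are at most $n^{2c}$ profiles, and $N(k)$ denotes the number of sets in $\mathcal I$ with profile $k$. Inequalities, floors, positive parts, and shifts by a scalar are applied to vectors coordinatewise. For $x\ge0$ we write $|x|=\sum_ix_i$ and $\lambda^x=\prod_i\lambda_i^{x_i}$, with $0^0=1$.

**Definition 1** (Fairness cone)**.** *A* fairness cone *is a set $\mathcal F\subseteq\mathbb R^c_{\ge0}$ defined by finitely many homogeneous weak linear inequalities with rational coefficients. A set $S$ is* fair *if $\chi(S)\in\mathcal F$. We write $\mathrm{OPT}$ for the largest size of a fair set in $\mathcal I$.*

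For rational $\alpha,\beta$, the inequalities $\alpha|x|\le x_i\le\beta|x|$ give the $(\alpha,\beta)$-balance of Chierichetti et al. [2019]. To balance several attributes at once, use one color for each combination of attribute values.

A family of sets can be *counted and sampled* in time $T$ if, for every $\xi\in(0,1)$, a randomized algorithm does the following in time $T\cdot\mathrm{poly}(1/\xi)$:

- it estimates the size of the family within a factor $1\pm\xi$, with probability at least $3/4$; and
- if the family is nonempty, it produces an output within total variation distance $\xi$ of a uniformly random member.

Let $P$ be the convex hull of $\{\chi(I):I\in\mathcal I\}$. Since $\mathcal I$ is closed under taking subsets, $0\le y\le x\in P$ implies $y\in P$. Define the generating function and the *capacity* by
$$Z(\lambda)=\sum_{I\in\mathcal I}\lambda^{\chi(I)},\qquad \operatorname{cap}(x)=\inf_{\lambda>0}\frac{Z(\lambda)}{\lambda^x}.$$
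We also use a relaxed count, which penalizes dependence instead of forbidding it. For $q\in(0,1]$, let
$$N_q(k)=\sum_{S\subseteq E:\ \chi(S)=k}q^{\nu_1(S)+\nu_2(S)}.$$

**Lemma 2.**

*(a) For profiles $j\le k$, $N(k)\le n^{|k-j|}N(j)$. For real vectors $0\le y\le x$, $\operatorname{cap}(x)\le3n^{|x-y|}\operatorname{cap}(y)$.*

*(b) $N(k)\le\operatorname{cap}(k)$. On $P$, the function $\ln\operatorname{cap}$ is concave and $1\le\operatorname{cap}(x)\le3n^{|x|}$.*

*(c) $N_q(k)\le\sum_{j\le k}(nq)^{|k-j|}N(j)$.*

*Proof.* (a) A set in $\mathcal I$ of profile $k$ consists of a set in $\mathcal I$ of profile $j$ and $|k-j|$ further elements. This gives the first claim. For the second, given $\lambda$, put $\lambda_i'=\max\{\lambda_i,1/n\}$. Expanding $Z(\lambda+1/n)$ and using closure under subsets gives $Z(\lambda')\le(1+1/n)^nZ(\lambda)\le3Z(\lambda)$. Moreover $(\lambda')^x\ge\lambda^yn^{-|x-y|}$.

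(b) The first inequality holds because $Z(\lambda)\ge N(k)\lambda^k$. The function $\ln\operatorname{cap}$ is an infimum of affine functions, so it is concave. It is nonnegative at the vertices of $P$, hence on all of $P$. The upper bound is (a) with $y=0$, since $\operatorname{cap}(0)=1$.

(c) Given $S$, intersect an $M_1$-basis of $S$ with an $M_2$-basis of $S$. The resulting set $I\in\mathcal I$ satisfies $|S\setminus I|\le\nu_1(S)+\nu_2(S)$. A given $I$ of profile $j$ arises from at most $n^{|k-j|}$ sets $S$, each of weight at most $q^{|k-j|}$. □

## 3 Warmup: Two matroids without quotas

Fix $q\in(0,1]$. For $\theta\in\mathbb R^c$, consider the distribution on all subsets of $E$ given by
$$\pi_\theta(S)=\exp(\theta\cdot\chi(S))\,q^{\nu_1(S)+\nu_2(S)}/Z_q(\theta),$$
where $Z_q(\theta)$ is the normalizing constant. We extend $\pi_\theta$ from the vertices of the cube to all of its faces.

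A *$d$-face* is a pair $(S,D)$ of disjoint subsets of $E$ with $|D|=d$. It stands for the subcube of sets between its *bottom* $S$ and its *top* $S\cup D$. The elements of $D$ are *free*. A *$d$-chain* is a real linear combination of $d$-faces. Fix an order on $E$. For $D=\{e_1<\dots<e_d\}$, the boundary is
$$\partial(S,D)=\sum_{t=1}^d(-1)^{t-1}\big[(S+e_t,D-e_t)-(S,D-e_t)\big].$$
The faces in this sum are the *facets* of $(S,D)$, and $[\sigma:\tau]$ denotes the coefficient of $\tau$ in $\partial\sigma$.

A *cycle* is a chain with boundary zero, or, in dimension zero, a chain whose coefficients sum to zero. We use two standard facts. First, every boundary is a cycle. Second, since cubes are contractible, every cycle in a subcube is the boundary of a chain in that subcube.

**Definition 3** (Weight and energy)**.** *The* weight *of a face and the* energy *of a chain $z$ are*
$$W_\theta(S,D)=\frac{\exp(\theta\cdot\chi(S\cup D))\,q^{\nu_1(S\cup D)+\nu_2(S)}}{Z_q(\theta)},\qquad \mathcal E_\theta(z)=\sum_\sigma\frac{z(\sigma)^2}{W_\theta(\sigma)}.$$

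Note that $W_\theta(S,\emptyset)=\pi_\theta(S)$ and that $\sqrt{\mathcal E_\theta}$ is a norm.

**Lemma 4** (Filling inequality)**.** *Let $\theta\in\mathbb R^c$ and $d\ge1$. Every $(d-1)$-cycle $y$ in a subcube $Q$ is the boundary of a $d$-chain $z$ in $Q$ with $\mathcal E_\theta(z)\le\mathcal E_\theta(y)/(qd)$.*

*Proof.* We drop the subscript $\theta$ and consider only faces of $Q$. Choose $z$ of least energy subject to $\partial z=y$, and put $u=z/W$. Adding a multiple of $\partial\rho$ to $z$ does not change its boundary, so minimality gives
$$\sum_\sigma[\rho:\sigma]\,u(\sigma)=0\qquad\text{for every $(d+1)$-face }\rho. \tag{2}$$

*The local step.* Fix a $(d-1)$-face $\tau=(S,D)$. Let $e,f$ range over the elements that are free in $Q$ but not in $\tau$. Write $\tau^e$ and $\tau^{ef}$ for the faces obtained by freeing $e$, or both $e$ and $f$. Freeing $e\notin S$ adds $e$ to the top, while freeing $e\in S$ removes it from the bottom. For $e\ne f$ we claim that
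$$W(\tau)W(\tau^{ef})=\kappa_{ef}\,W(\tau^e)W(\tau^f), \tag{3}$$
where $\kappa_{ef}=q$ if $e,f$ are parallel non-loops in the matroid $M_1/(S\cup D)\oplus(M_2|S)^*$, and $\kappa_{ef}=1$ otherwise.

The factors involving $\theta$ cancel in (3), so we only compare powers of $q$. There are three cases.

- If $e,f\notin S$, the exponent of $q$ in $\kappa_{ef}$ is $r(e)+r(f)-r(\{e,f\})$, where $r$ is the rank function of $M_1/(S\cup D)$.
- If $e,f\in S$, it is the same expression with $r(X)=\nu_2(S)-\nu_2(S\setminus X)$, which is the rank function of the dual matroid $(M_2|S)^*$.
- Otherwise one element affects only $\nu_1$ and the other only $\nu_2$, so the exponent is zero.

This proves (3). Now partition the elements into parallel classes $X$, placing each loop in its own class. For any real numbers $v_e$,
$$\Big(\sum_ev_e\Big)^2-\sum_{e\ne f}\kappa_{ef}v_ev_f=q\sum_ev_e^2+(1-q)\sum_X\Big(\sum_{e\in X}v_e\Big)^2\ge q\sum_ev_e^2.$$
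Take $v_e=[\tau^e:\tau]\,z(\tau^e)$, so that $\sum_ev_e=y(\tau)$. Dividing by $W(\tau)$ and using (3), we obtain
$$\frac{y(\tau)^2}{W(\tau)}\ \ge\ q\sum_e\frac{z(\tau^e)^2}{W(\tau)}+\sum_{e\ne f}W(\tau^{ef})[\tau^e:\tau][\tau^f:\tau]\,u(\tau^e)u(\tau^f). \tag{4}$$

*The global step.* Sum (4) over $\tau$, and group the terms of the last sum by $\rho=\tau^{ef}$. Since $\partial\partial\rho=0$,
$$[\tau^e:\tau][\tau^f:\tau]=-[\rho:\tau^e][\rho:\tau^f].$$
For a free element $e$ of $\rho$, let $g_e$ be the sum of $[\rho:\sigma]u(\sigma)$ over the two facets $\sigma$ of $\rho$ in which $e$ is not free. The total contribution of $\rho$ is then $-W(\rho)\sum_{e\ne f}g_eg_f$. By (2) we have $\sum_eg_e=0$, so this contribution equals $W(\rho)\sum_eg_e^2\ge0$. Hence
$$\mathcal E(y)\ge q\sum_\sigma z(\sigma)^2\sum_{\tau\text{ facet of }\sigma}\frac1{W(\tau)}.$$
Each $d$-face $\sigma=(S,D)$ has $d$ facets of the form $(S+e,D-e)$, and each of these has weight at most $W(\sigma)$. Thus $\mathcal E(y)\ge qd\,\mathcal E(z)$. □

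The case $d=1$ gives a sampler. Sampling without quotas is already known [OpenAI, 2026, Chen and Liu, 2026], and we include the short derivation for completeness. From now on let
$$R=\lceil\ln(2n/q^2)\rceil.$$
Then $2n/q^2\le\exp(R)\le6n/q^2$ and $R\le2n/q$.

**Corollary 5.** *For $\theta\in[-R,R]^c$, we can sample from $\pi_\theta$ within total variation distance $\delta$ in time $(n/q)^{O(1)}\log(2/\delta)$.*

*Proof.* Let $f$ be a function with mean zero under $\pi_\theta$. Then $y=\pi_\theta f$ is a $0$-cycle of energy $\operatorname{Var}f$. If $z$ is its filling from Lemma 4, then
$$\operatorname{Var}f=\sum_Sf(S)y(S)=\sum_{S,\,e\notin S}z(S,\{e\})\big(f(S+e)-f(S)\big).$$
Cauchy–Schwarz therefore gives
$$\operatorname{Var}f\le\frac1q\sum_{S,\,e\notin S}W_\theta(S,\{e\})\big(f(S+e)-f(S)\big)^2.$$
The weight $W_\theta(S,\{e\})$ is at most $\exp(R)\pi_\theta(S)$ and at most $\pi_\theta(S+e)/q$. It is thus at most $\exp(R)\min\{\pi_\theta(S),\pi_\theta(S+e)\}$. It follows that the lazy Metropolis chain that flips a uniformly random element has spectral gap at least $q/(2n\exp(R))$. Since $\ln(1/\pi_\theta(S))=O(nR)$ for every $S$, the usual spectral bound on mixing time completes the proof. □

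## 4 Intersection of two matroids with quotas

We now show that every profile has inverse polynomial probability under some $\pi_\theta$. Let $G$ be the grid of points in $[-R,R]^c$ whose coordinates are multiples of $1/n$. It divides the box into cubical *cells* of dimensions $0,\dots,c$, with the usual boundary operator. We will map these cells to low-energy chains in the cube, and then show that the image must pass through the desired profile.

Fix a profile $k$. Rename the colors so that $k_1,\dots,k_b\ge1$ and all later coordinates are zero; note that $b\le\min\{c,n\}$. Order $E$ by color.

For a cell $C$, let $Q(C)$ be the subcube defined by the following two rules:

- every element of $E_i$ is absent if $\theta_i=-R$ throughout $C$;
- every element of $E_i$ is present if $\theta_i=R$ throughout $C$.

If $C'$ is a facet of $C$, then $Q(C')\subseteq Q(C)$. Choose a corner $\theta(C)$ of each cell.

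**Lemma 6.** *We can assign to every $d$-cell $C$ a $d$-chain $z(C)$ in $Q(C)$ so that, extending $z$ linearly,*
$$\partial z(C)=z(\partial C)\quad(d\ge1),\qquad \mathcal E_{\theta(C)}(z(C))\le2\,d!\,(32/q)^d,$$
*and the coefficients of $z(\theta)$ sum to one for each $\theta\in G$.*

*Proof.* Let $\theta\in G$. Under $\pi_\theta$, given the other elements, the odds that $e\in E_i$ is present lie between $q^2\exp(\theta_i)$ and $\exp(\theta_i)$. So each element violates the rules defining $Q(\theta)$ with probability at most $1/(2n)$, and
$$\pi_\theta(Q(\theta))\ge1/2. \tag{5}$$
Let $z(\theta)$ be $\pi_\theta$ conditioned on $Q(\theta)$. Its energy is $1/\pi_\theta(Q(\theta))\le2$.

Now let $d\ge1$ and proceed by induction. The chain $y=z(\partial C)$ lies in $Q(C)$. It is a cycle: for $d=1$ it is the difference of two probability distributions, and otherwise $\partial y=z(\partial\partial C)=0$.

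If $\theta,\theta'$ are corners of $C$, then $|(\theta-\theta')\cdot\chi(S)|\le1$ for every $S$. Hence $W_\theta$ and $W_{\theta'}$ agree within a factor $\exp(2)<8$. As $C$ has $2d$ facets, the triangle inequality gives
$$\mathcal E_{\theta(C)}(y)\le(2d)^2\cdot8\cdot2\,(d-1)!\,(32/q)^{d-1}.$$
Let $z(C)$ be the filling of $y$ in $Q(C)$ given by Lemma 4. □

For $0\le t\le b$, define a function $\omega_t$ on $t$-faces. Set $\omega_t(S,D)=1$ if $D$ has one element of each color $1,\dots,t$ and $\chi_i(S\cup D)=k_i$ for all $i\le t$. Set it to zero otherwise, and extend it linearly to chains. Let $\Theta_t$ be the sum of the $t$-cells in
$$[-R,R]^t\times\{R\}^{b-t}\times\{-R\}^{c-b}.$$

**Lemma 7.** *For $0\le t\le b$, we have $\omega_t(z(\Theta_t))=1$.*

*Proof.* For $t=0$ this is the last assertion of Lemma 6. For $t\ge1$, define a function on $(t-1)$-faces by
$$\eta(S,D)=\omega_{t-1}(S,D)\cdot\mathbf 1[\chi_t(S)\ge k_t].$$
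We claim that every $t$-face $\sigma=(S,D)$ satisfies
$$\eta(\partial\sigma)=(-1)^{t-1}\omega_t(\sigma). \tag{6}$$
Both sides vanish unless $D$ consists of one element of each color $1,\dots,t-1$ and one further element $e$, say of color $i$.

- If $i>t$, only the two facets that fix $e$ can contribute, and they cancel.
- If $i<t$, then $D$ has two consecutive elements $e,f$ of color $i$. Fixing $e$ to be present gives the same value of $\eta$ as fixing $f$ to be present, with the opposite sign. The same holds for fixing them to be absent, so all terms cancel.
- If $i=t$, then $e$ is the last element of $D$. Provided the conditions on the earlier colors hold, the left side is $(-1)^{t-1}\big(\mathbf 1[\chi_t(S)+1\ge k_t]-\mathbf 1[\chi_t(S)\ge k_t]\big)$, which equals the right side. If they fail, both sides vanish.

This proves (6). Next write $\partial\Theta_t=\sum_{i\le t}(-1)^{i-1}(F_i^+-F_i^-)$, where $F_i^\pm$ is the side of $\Theta_t$ on which $\theta_i=\pm R$.

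For $i<t$, the faces in $z(F_i^\pm)$ have no free element of color $i$, so $\eta$ vanishes on them. On $z(F_t^-)$ we have $\chi_t(S)=0<k_t$, so $\eta$ vanishes there too. Finally, $F_t^+=\Theta_{t-1}$, and on $z(F_t^+)$ we have $\chi_t(S)=|E_t|\ge k_t$, so $\eta=\omega_{t-1}$. Therefore
$$\omega_t(z(\Theta_t))=(-1)^{t-1}\eta(z(\partial\Theta_t))=\omega_{t-1}(z(\Theta_{t-1}))=1.\qquad\square$$

**Theorem 8.** *For every $q\in(0,1]$ and every profile $k$, there is $\theta\in G$ with $\pi_\theta(\chi=k)\ge(q/n)^{16c}$. Consequently,*
$$N_q(k)\ge(q/n)^{16c}\operatorname{cap}(k).$$

*Proof.* There are $(2Rn)^b$ cells in $\Theta_b$. By Lemma 7, one of them, $C$, satisfies $\omega_b(z(C))\ge(2Rn)^{-b}$. Let $\theta=\theta(C)$.

A face of $Q(C)$ with $\omega_b=1$ has a top $U$ of profile $k$, and its weight is at most $q^{-b}\pi_\theta(U)$. Each $U$ is the top of at most $n^b$ such faces. By Cauchy–Schwarz and Lemma 6,
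$$(2Rn)^{-2b}\le2(32n/q)^b\cdot(n/q)^b\,\pi_\theta(\chi=k).$$
Using $R\le2n/q$ and $n\ge2$, we get
$$\pi_\theta(\chi=k)\ge\frac12\Big(\frac{q^4}{512\,n^6}\Big)^b\ge(q/n)^{16c}.$$
For the last claim, put $\lambda_i=\exp(\theta_i)$. Then $N_q(k)=\pi_\theta(\chi=k)Z_q(\theta)/\lambda^k$ and $Z_q(\theta)\ge Z(\lambda)$. □

We next return to sets that are truly independent. This may require a very small $q$. However, it does so only when decreasing the profile increases the capacity rapidly, and the two effects cancel.

**Theorem 9** (Approximate log-concavity)**.** *For every $x\in P$,*
$$N\big((\lfloor x\rfloor-98c)^+\big)\ge n^{-O(c^2)}\operatorname{cap}(x).$$

*Proof.* Let $s=49c$, $y=(\lfloor x\rfloor-s)^+$, and $k=(y-s)^+$. We must bound $N(k)$ from below. Let $J$ be the support of $y$, and let $x'$ agree with $x$ on $J$ and vanish elsewhere. By Lemma 2(a),
$$\operatorname{cap}(x)\le3n^{c(s+1)}\operatorname{cap}(x').$$
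If $J$ is empty, then $\operatorname{cap}(x')=N(k)=1$ and we are done.

In computing the capacity of a vector supported on $J$, we may set $\lambda_i=0$ for $i\notin J$. Since $0<y_i<x_i$ on $J$, the point $y$ is interior to $P\cap\mathbb R^J$. The infimum defining $\operatorname{cap}(y)$ is therefore attained at some $\lambda$ that is positive on $J$. At this minimizer, the distribution $\mu(j)=N(j)\lambda^j/Z(\lambda)$ has mean $y$. When $I\in\mathcal I$ is drawn proportionally to $\lambda^{\chi(I)}$, an element of color $i$ appears with probability at most $\lambda_i$. Thus $\lambda_i\ge y_i/n\ge1/n$ on $J$.

Let $\Lambda=\max\{1,\max_i\lambda_i\}$. Since $s\le x_i-y_i<s+1$ on $J$,
$$\operatorname{cap}(x')\le\frac{\operatorname{cap}(y)}{\lambda^{x'-y}}\le n^{c(s+1)}\Lambda^{-s}\operatorname{cap}(y). \tag{7}$$
Put $B=n\Lambda$ and $q=B^{-2}$. Theorem 8 and Lemma 2(c) give
$$B^{-48c}\operatorname{cap}(y)\le\sum_{j\le y}(nq)^{|y-j|}N(j).$$
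We have $N(j)=\mu(j)\lambda^{y-j}\operatorname{cap}(y)$, so the term indexed by $j$ is at most $\mu(j)B^{-|y-j|}\operatorname{cap}(y)$. The terms with $|y-j|\ge s$ thus sum to at most $B^{-s}\operatorname{cap}(y)$. Since $B^{-48c}\ge2B^{-s}$ and $nq\le1$,
$$\sum_{j\le y,\ |y-j|<s}N(j)\ \ge\ n^{-s}\Lambda^{-s}\operatorname{cap}(y). \tag{8}$$
Every $j$ in this sum satisfies $j\ge k$ and $|j-k|\le cs$. By Lemma 2(a), the sum is at most $n^{2c+cs}N(k)$. Combining (7) and (8) eliminates $\Lambda$ and proves the theorem. □

Inequality (1) follows from Theorem 9 and Lemma 2(b). Some shift is necessary: the alternating cycle with $4r$ edges has $N(2r,0)=N(0,2r)=1$ and $N(r,r)=0$.

## 5 Counting and sampling fair sets

For a set $\mathcal K$ of profiles, write $N(\mathcal K)=\sum_{k\in\mathcal K}N(k)$, and define $N_q(\mathcal K)$ likewise. Algorithm 1 first samples from the relaxed distribution restricted to $\mathcal K$, and then rejects dependent sets.

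---

**Algorithm 1** Counting and sampling with prescribed profiles

**Input:** Matroids $M_1,M_2$, a set $\mathcal K$ of profiles, and $q\in(0,1]$

**Output:** An estimate of $N(\mathcal K)$ and a random $I\in\mathcal I$ with $\chi(I)\in\mathcal K$

1. For each $\theta\in G$ and $k\in\mathcal K$, estimate $Z_q(\theta)$ and $\pi_\theta(\chi=k)$.
2. For each $k\in\mathcal K$, let $\theta^k$ maximize the estimate of $\pi_\theta(\chi=k)$. Let $\widehat N_k$ be the resulting estimate of $N_q(k)=\pi_{\theta^k}(\chi=k)\,Z_q(\theta^k)\exp(-\theta^k\cdot k)$.
3. Run independent trials. In each, choose $k$ proportionally to $\widehat N_k$, and draw $S$ from $\pi_{\theta^k}$ until $\chi(S)=k$. The trial *succeeds* if $S\in\mathcal I$.
4. Return $\sum_k\widehat N_k$ times the fraction of successful trials, together with the first successful set.

---

**Lemma 10.** *Given $q$ and $\Gamma$ with $0<N_q(\mathcal K)\le\Gamma\,N(\mathcal K)$, the sets in $\mathcal I$ with profile in $\mathcal K$ can be counted and sampled in time $\Gamma^{O(1)}(n/q)^{O(c)}$.*

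*Proof.* The grid has $(n/q)^{O(c)}$ points, and Corollary 5 lets us sample at each of them with negligible error.

At the corner $\theta=(-R,\dots,-R)$ we have $Z_q(\theta)=1/\pi_\theta(\emptyset)$, and $\pi_\theta(\emptyset)\ge1/2$ by (5). Increasing $\theta_i$ by $1/n$ multiplies $Z_q(\theta)$ by the mean under $\pi_\theta$ of $\exp(\chi_i/n)\in[1,3]$. Multiplying empirical means along grid paths therefore estimates every $Z_q(\theta)$ within a factor $1\pm\xi$.

Estimate each $\pi_\theta(\chi=k)$ within additive error $\xi(q/n)^{16c}/10$. By Theorem 8, $\pi_{\theta^k}(\chi=k)\ge(q/n)^{16c}/2$, and so $\widehat N_k=(1\pm O(\xi))N_q(k)$. By Hoeffding's inequality and a union bound, $(n/q)^{O(c)}\mathrm{poly}(1/\xi)$ samples make all these estimates valid with probability at least $1-\xi$.

A trial then returns each $I\in\mathcal I$ with $\chi(I)\in\mathcal K$ with probability $(1\pm O(\xi))/N_q(\mathcal K)$. Its success probability is $\Omega(1/\Gamma)$, so $O(\Gamma/\xi^2)$ trials suffice. The inner loop can be truncated within the stated time at negligible error. Rescaling $\xi$ completes the proof. □

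To apply this lemma we need to restore fairness after deleting a few elements.

**Lemma 11.** *For every fairness cone $\mathcal F$ there is an integer $L\ge1$ with the following property. For every $x\in\mathcal F$ and integer $t\ge1$, some integer vector $k\in\mathcal F$ satisfies $k\le(x-t)^+$ and $|x-k|\le Lt$.*

*Proof.* As a rational polyhedral cone, $\mathcal F$ is generated by finitely many nonnegative integer vectors $h_\ell$. Write $x=\sum_\ell a_\ell h_\ell$ with $a_\ell\ge0$, and take $k=\sum_\ell(\lfloor a_\ell\rfloor-t)^+h_\ell$. If $k_i>0$, then some generator with positive $i$th coordinate had its coefficient reduced by at least $t$, so $k_i\le x_i-t$. Also $|x-k|\le2t\sum_\ell|h_\ell|$. □

We can now prove our main result.

**Theorem 12.** *Fix $c$, a fairness cone $\mathcal F$, and $\varepsilon\in(0,1)$. Given two matroids and an integer $0\le m\le(1-\varepsilon)\mathrm{OPT}$, the fair common independent sets of size at least $m$ can be counted and sampled in polynomial time.*

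*Proof.* Constants in this proof depend only on $c$, $\mathcal F$, and $\varepsilon$. Let $\mathcal K$ consist of the profiles $k\in\mathcal F$ with $|k|\ge m$, and let $A=N(\mathcal K)\ge1$. We first show that, for some constant $\gamma$, every profile $k\in\mathcal F$ satisfies
$$N(k)\le n^{\gamma(m-|k|)^+}A. \tag{9}$$

We may assume that $|k|<m$ and $N(k)>0$. Let $m'=m+98cL$. If $\varepsilon m<196cL$, then $m=O(1)$, and (9) follows from $N(k)\le n^m$. Otherwise $m'\le2m$, and since $\mathrm{OPT}\ge(1+\varepsilon)m$, we have $\mathrm{OPT}-m'\ge\varepsilon m/2$.

Let $y$ be the profile of an optimal fair set. Let $x$ be the point on the segment from $k$ to $y$ with $|x|=m'$. Then $x\in\mathcal F\cap P$. By concavity, $\operatorname{cap}(y)\ge1$, and $\operatorname{cap}(x)\le3n^{2m}$,
$$\ln\operatorname{cap}(k)\le\Big(1+\frac{m'-|k|}{\mathrm{OPT}-m'}\Big)\ln\operatorname{cap}(x)\le\ln\operatorname{cap}(x)+O\big((m-|k|)\ln n\big).$$
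Lemma 11 with $t=98c$ gives a profile $k'\in\mathcal F$ with $k'\le(\lfloor x\rfloor-98c)^+$ and $|x-k'|\le98cL$. In particular $k'\in\mathcal K$. By Theorem 9 and Lemma 2(a), $\operatorname{cap}(x)\le n^{O(1)}N(k')\le n^{O(1)}A$. This proves (9).

Now let $k\in\mathcal K$, and let $j\le k$ be a profile with $t=|k-j|\ge1$. Lemma 11 gives a profile $j'\in\mathcal F$ with $j'\le(k-t)^+\le j$ and $|k-j'|\le Lt$. By Lemma 2(a) and (9),
$$N(j)\le n^{Lt}N(j')\le n^{(\gamma+1)Lt}A.$$
The final bound also holds for $j=k$. Choose $q=n^{-1-(\gamma+1)L}$. Every term in Lemma 2(c) is then at most $A$, so $N_q(\mathcal K)\le n^{4c}A$. Lemma 10 completes the proof. □

The theorem also gives weighted lotteries. For polynomially bounded positive integers $w_e$, replace each element $e$ by $w_e$ copies that are parallel in both matroids. Each eligible set $I$ is then drawn with probability approximately proportional to $\prod_{e\in I}w_e$.

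We next consider exact quotas.

**Theorem 13.** *Given $\varepsilon\in(0,1)$ and a profile $k$ with $k+\varepsilon|k|\in P$, the common independent sets of profile exactly $k$ can be counted and sampled in time $n^{O(c^2+c/\varepsilon)}$.*

*Proof.* Let $t=\varepsilon|k|/2$. If $t<98c$, enumerate all sets of size $|k|<196c/\varepsilon$. Otherwise let $x=k+98c$, so that $x+t\in P$. Theorem 9 gives $\operatorname{cap}(x)\le n^{O(c^2)}N(k)$. Lemma 2(b) gives $\operatorname{cap}(x)^{1/t}\le\Lambda$, where $\Lambda=n^{\lceil2/\varepsilon\rceil+c+1}$.

For a profile $j\le k$, let $\ell=|k-j|+98c$ and $y=x+(t/\ell)(x-j)$. Then $0\le y\le x+t$, so $y\in P$. Moreover $x=(tj+\ell y)/(t+\ell)$. By concavity,
$$N(j)\le\operatorname{cap}(j)\le\operatorname{cap}(x)^{1+\ell/t}\le\Lambda^{|k-j|+98c}\operatorname{cap}(x).$$
With $q=1/(n\Lambda)$, Lemma 2(c) yields
$$N_q(k)\le n^{2c}\Lambda^{98c}\operatorname{cap}(x)\le n^{O(c^2+c/\varepsilon)}N(k).$$
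Now apply Lemma 10 with $\mathcal K=\{k\}$. □

### 5.1 Hardness without slack

The slack in Theorem 12 cannot be removed. Oracle lower bounds for common bases with a color constraint are due to Hörsch et al. [2024] and Doron-Arad et al. [2024]. We adapt their idea of hiding one basis in a paving matroid.

**Proposition 14.** *For two colors and $\alpha=\beta=1/2$, the sampling problem of Theorem 12 requires $2^{\Omega(1/\varepsilon)}$ oracle queries, already when $n=2/\varepsilon$.*

*Proof.* Let $r$ be even, and let $E$ consist of $r$ pairs, each with one red and one blue element. The matroid $M_2$ allows one element from each pair. Let $\mathcal H$ be the family of its $\binom r{r/2}$ balanced bases, and choose $H\in\mathcal H$ uniformly. In $M_1$, every set of size at most $r$ is independent, except for the members of $\mathcal H\setminus\{H\}$. Distinct members of $\mathcal H$ share at most $r-2$ elements, so $M_1$ is a sparse paving matroid.

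Here $\mathrm{OPT}=r$. With $\varepsilon=1/r$ and $m=r-1$, the only eligible set is $H$. Until $H$ itself is queried, the oracle's answers do not depend on $H$. An algorithm making $T$ queries therefore outputs $H$ with probability at most $(T+1)/\binom r{r/2}$. □

## 6 Conclusions

We showed that, for a fixed number of colors, a nearly optimal fair solution to a matroid intersection problem can be chosen almost uniformly in polynomial time. The reason is that the number of solutions is approximately log-concave in the color counts.

Our polynomials have large degree, and we have not tried to make the algorithm practical. It would be useful to know whether a simple Markov chain can run directly on the fair sets. Proposition 14 also does not apply to explicit graphs, so it leaves open whether balanced *perfect* matchings can be approximately counted in polynomial time.
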